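# A sharp smoothness threshold for linearizing cardinality-constrained problems with application to second-order optimality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the constraints of a *mathematical program with cardinality constraints* (MPCaC) can be made affine near a feasible point by a change of variables that preserves the supports and active sets of feasible points. We attach to the point an integer $\kappa$, the largest number of linear dependences among the active gradients that one linearized direction can release. For $C^\infty$ constraints, we prove that such a change of variables of class $C^k$, $k=\max\{1,\kappa-1\}$, can be replaced by one of class $C^\infty$, and by an analytic one if the constraints are analytic. This holds without any rank assumption when no inequality is active, and in general under a hereditary form of the relaxed constant rank constraint qualification (MPCaC-RCRCQ). Under the hereditary condition, existence is decided by the derivatives of order at most $k$ at the point, and it is automatic if $\kappa\le 2$. The order $\kappa-1$ is optimal for every $\kappa\ge3$. With active inequalities, MPCaC-RCRCQ alone gives no threshold in terms of $\kappa$. Whenever a $C^2$ change of variables exists, a single matrix gives no-gap second-order conditions along all critical tangent directions.

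## 1 Introduction

We consider the *mathematical program with cardinality constraints* (MPCaC)

$$\text{minimize}\quad f(x)\quad\text{subject to}\quad g(x)\le0,\quad h(x)=0,\quad \|x\|_0\le\alpha. \tag{1}$$

Here $f:\mathbb R^n\to\mathbb R$ is of class $C^2$, the maps $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^p$ are of class $C^\infty$, $0<\alpha<n$ is an integer, and $\|x\|_0$ counts the nonzero entries of $x$. The feasible set is denoted by $\Omega$. At a point $\bar x\in\Omega$, Bucher and Schwartz [7] linearize it by the cone

$$T=\left\{d\in\mathbb R^n\ \middle|\ \nabla g_j(\bar x)^Td\le0\ \ (j\in I_g(\bar x)),\ \ \nabla h(\bar x)^Td=0,\ \ |I_0(\bar x)\cap I_0(d)|\ge n-\alpha\right\}, \tag{2}$$

where $I_g(x)=\{j\mid g_j(x)=0\}$ and $I_0(x)=\{i\mid x_i=0\}$.

Constant rank constraint qualifications (CQs) were introduced for nonlinear programming in [11, 15] and adapted to (1) in [8, 14, 19]. They lead to second-order conditions through feasible arcs: for a given linearized direction, one constructs a twice differentiable arc along which the appropriate constraints stay active. See [1, 16], and [2] for a recent version under weaker assumptions. Medeiros, Ribeiro, Sachine and Secchin [14] use such arcs under their condition MPCaC-RCRCQ. They obtain a second-order condition on the directions that do not enlarge the support, and they show by an example that it does not extend to $T$.

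These arcs are built one direction at a time. It is natural to ask whether they can all be chosen as $t\mapsto\Gamma(td)$ for one diffeomorphism $\Gamma$, and how smooth $\Gamma$ can be. We call such a map a *linearizing chart*. A smooth chart turns (1) locally into an MPCaC with affine constraints, so that optimality can be studied to any order along straight lines. If the active gradients are linearly independent, a chart is obtained by taking the constraints as coordinates. Otherwise, the rank theorem straightens at best one piece of $\Omega$ at a time. Related ideas are cone reducibility [6], where a smooth reduction is assumed, and the rewriting of constant rank systems in [12], which produces the Mangasarian-Fromovitz condition.

In this paper we show that the smoothness of charts has an exact threshold. It depends on an integer $\kappa(\bar x)$ computed from the gradients at $\bar x$. Suppose that no inequality is active, or that a hereditary version of MPCaC-RCRCQ holds. If there is a chart of class $C^{\max\{1,\kappa(\bar x)-1\}}$, then there is one of class $C^\infty$, and an analytic one for analytic constraints. For every value $\kappa\ge3$, one derivative less is not enough. Without active inequalities, the threshold is at most

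$$\max\{1,\ \min\{p-1,\ \alpha-\|\bar x\|_0-2\}\}.$$

Thus it is bounded by the unused cardinality, however many variables and equations there are. To our knowledge, no threshold of this kind was known, even for standard nonlinear programs.

The result resembles finite determinacy in singularity theory [13], and we follow the usual scheme of solving a formal problem and then removing a flat remainder. However, the singularities of $\Omega$ are in general not isolated. The closest antecedent of our algebraic step is the bound of Derksen and Sidman [9], improved by Saito [17, Proposition 1.3], on the regularity of the module of vector fields tangent to a hyperplane arrangement. That bound suggested the value of the threshold. A cardinality constraint selects only some intersections of the hyperplanes, so we prove an estimate for an arbitrary selection, with a bound adapted to it. The device of sorting products of linear forms by the subspace that the missing factors define is borrowed from [5, 18].

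Sect. 2 introduces charts and $\kappa(\bar x)$, and derives second-order conditions from a chart. Sect. 3 proves the threshold theorem. Sect. 4 shows that the threshold is sharp and that an assumption is needed for active inequalities. Sect. 5 contains final comments.

**Notation.** "Smooth" means $C^\infty$, $\|\cdot\|$ is the Euclidean norm, and $\Gamma'$ is the Jacobian of $\Gamma$. Statements about maps and manifolds are local, near the base point. A smooth map is *flat* along a set if it vanishes there together with all its derivatives.

## 2 Linearizing charts for MPCaC problems

Fix $\bar x\in\Omega$, and list as $c_1,\dots,c_N$ the functions

$$g_j\ \ (j\in I_g(\bar x)),\qquad h_j\ \ (j=1,\dots,p),\qquad x\mapsto x_i\ \ (i\in I_0(\bar x)).$$

Let $\ell_i(d)=\nabla c_i(\bar x)^Td$. For $F\subset\{1,\dots,N\}$, write $c_F=(c_i)_{i\in F}$ and

$$M_F=\{x\mid c_F(x)=0\},\qquad L_F=\ker c_F'(\bar x),\qquad \delta(F)=|F|-\operatorname{rank}c_F'(\bar x).$$

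The defect $\delta(F)$ is nondecreasing in $F$. We also put

$$A(d)=\{i\mid \ell_i(d)=0\},\qquad \mathcal A=\{A(d)\mid d\in T\}.$$

**Definition 1.** *A* linearizing chart *at $\bar x$ is a $C^1$ map $\Gamma$ with $\Gamma(0)=\bar x$ and $\Gamma'(0)=I$ such that, for all small $d\in\mathbb R^n$,*

- *$\Gamma(d)\in\Omega$ if and only if $d\in T$;*
- *if $d\in T$, then $c_i(\Gamma(d))=0$ if and only if $\ell_i(d)=0$.*

In particular, $\Gamma(d)$ and $\bar x+d$ have the same support for small $d\in T$, and $T$ is the tangent cone to $\Omega$ at $\bar x$. Only a part of the definition has to be checked.

**Lemma 1.** *A $C^1$ map $\Gamma$ with $\Gamma(0)=\bar x$ and $\Gamma'(0)=I$ is a linearizing chart if and only if*

$$c_i(\Gamma(d))=0\quad\text{for all small } d\in T\text{ and all } i\in A(d). \tag{3}$$

*Proof.* Necessity is clear, so assume (3). Given $\varepsilon>0$, the functions $\rho_i=c_i\circ\Gamma-\ell_i$ are $\varepsilon$-Lipschitz on a small ball. The cone $T$ is the union of the polyhedral cones $K_J=\{d\in T\mid d_J=0\}$, where $J\subset I_0(\bar x)$ and $|J|=n-\alpha$. Below, $C$ depends only on the forms $\ell_i$.

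Let $d\in K_J$ be small, and let $d'$ be its projection onto $K_J\cap\ker\ell_i$. Hoffman's bound [10] gives $\|d-d'\|\le C|\ell_i(d)|$, and (3) gives $\rho_i(d')=0$. Hence $|\rho_i(d)|\le\varepsilon C|\ell_i(d)|$. For $\varepsilon C<1$, the numbers $c_i(\Gamma(d))$ and $\ell_i(d)$ therefore have the same sign for every $i$. In particular, $\Gamma(d)\in\Omega$.

Conversely, let $\Gamma(d)\in\Omega$ with $d$ small. Choose $J$ as above with $\Gamma(d)_J=0$, and let $d'$ be the projection of $d$ onto $K_J$. Then $d-d'=\sum\nu_i\nabla c_i(\bar x)$, where the sum runs over the constraints of $K_J$ active at $d'$, and $\nu_i\ge0$ for the inequalities. By Carathéodory's theorem we can take $\sum|\nu_i|\le C\|d-d'\|$. For these indices, $c_i(\Gamma(d'))=0$ and $\nu_ic_i(\Gamma(d))\le0$. Thus

$$\|d-d'\|^2=\sum\nu_i\ell_i(d-d')\le\sum|\nu_i|\,|\rho_i(d)-\rho_i(d')|\le\varepsilon C\|d-d'\|^2,$$

and $d=d'\in T$. □

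**Remark 1.** If $F=A(d)$ with $d\in T$, then $T$ contains a neighborhood of $d$ in $L_F$. Hence a $C^r$ function that is $o(\|z\|^r)$ on $T\cap L_F$ is $o(\|z\|^r)$ on all of $L_F$, since its Taylor terms vanish on an open subset of $L_F$.

The quantity that governs smoothness is the following.

**Definition 2.** *The* released defect *at $\bar x$ is*

$$\kappa(\bar x)=\max_{d\in T}\ \big[\delta(A(0))-\delta(A(d))\big].$$

With $s=\alpha-\|\bar x\|_0$, we have

$$\kappa(\bar x)\le\max\big\{0,\ |I_g(\bar x)|+\min\{p,\,s-1\}\big\}. \tag{4}$$

Indeed, $\delta(A(0))\le|I_g(\bar x)|+p$ because the canonical vectors are independent. Moreover, $A(d)$ omits at most $|I_g(\bar x)|+s$ indices, and the rank drops as soon as it omits one.

For active inequalities we will need a rank condition.

**Definition 3.** *The* hereditary relaxed constant rank CQ *(MPCaC-HRCRCQ) holds at $\bar x$ if, for all $\mathcal I\subset I_g(\bar x)$ and all $\mathcal I_0\subset I_0(\bar x)$ with $|\mathcal I_0|\ge n-\alpha$, the family*

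$$\nabla g_j(x)\ \ (j\in\mathcal I),\qquad\nabla h_j(x)\ \ (j=1,\dots,p),\qquad e_i\ \ (i\in\mathcal I_0)$$

*has constant rank near $\bar x$.*

MPCaC-CRCQ [8] requires constant rank for every subfamily of $\nabla c_1,\dots,\nabla c_N$, while MPCaC-RCRCQ [14] uses only $\mathcal I_0=I_0(\bar x)$. Definition 3 lies between them, and it coincides with MPCaC-RCRCQ when $\|\bar x\|_0=\alpha$. Related piecewise conditions appear in [19].

A chart of class $C^2$ gives second-order conditions on the whole tangent cone. To compare them with [14], let $\mathcal L(x)=f(x)+\mu^Tg(x)+\lambda^Th(x)+\gamma^Tx$. The vector $(\mu,\lambda,\gamma)$ is an *M-multiplier* if $\nabla\mathcal L(\bar x)=0$, $\mu\ge0$, $\mu^Tg(\bar x)=0$ and $\gamma_i=0$ for $i\notin I_0(\bar x)$. The strong second-order condition of [14] requires $\nabla^2\mathcal L(\bar x)$ to be nonnegative on

$$\mathcal C^S=\{d\in T\mid \nabla f(\bar x)^Td\le0,\ d_i=0\ \ (i\in I_0(\bar x))\}.$$

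**Theorem 1.** *Let $\Gamma$ be a $C^2$ linearizing chart at $\bar x$. Put $H=\nabla^2(f\circ\Gamma)(0)$ and $\mathcal C=\{d\in T\mid\nabla f(\bar x)^Td=0\}$.*

1. *If $\bar x$ is a local minimizer of (1), then $\nabla f(\bar x)^Td\ge0$ on $T$ and $d^THd\ge0$ on $\mathcal C$.*
2. *The function $f$ grows quadratically on $\Omega$ at $\bar x$ if and only if $\nabla f(\bar x)^Td\ge0$ on $T$ and $d^THd>0$ on $\mathcal C\setminus\{0\}$.*
3. *For every M-multiplier, $d^THd=d^T\nabla^2\mathcal L(\bar x)d$ on $\mathcal C^S$.*

*Proof.* Item 1 and the necessity in item 2 follow by expanding $f(\Gamma(td))$. Suppose that $\nabla f(\bar x)^Td\ge0$ on $T$ but quadratic growth fails. Then there are $d^j\to0$ in $T\setminus\{0\}$ with

$$\nabla f(\bar x)^Td^j+\tfrac12(d^j)^THd^j\le o(\|d^j\|^2).$$

Any accumulation point $d$ of $d^j/\|d^j\|$ lies in $\mathcal C$ and satisfies $d^THd\le0$. This proves item 2.

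If $d\in\mathcal C^S$, then $\nabla\mathcal L(\bar x)^Td=0$ forces $\mu_j\nabla g_j(\bar x)^Td=0$ for all $j$. By (3), $\mathcal L(\Gamma(td))=f(\Gamma(td))$ for small $t\ge0$. Differentiating twice gives item 3. □

The matrix $H$ can certify optimality when no single Hessian of the Lagrangian does.

**Example 1.** For $x=(u,v)\in\mathbb R^3\times\mathbb R^3$, let $\phi_j=u_j+v_j+u_j^2$, and consider

$$\text{minimize}\quad\tfrac14\|x\|^2-\phi_1-\phi_2-\phi_3\quad\text{subject to}\quad\phi_1-\phi_3=0,\quad\phi_2-\phi_3=0,\quad\|x\|_0\le2.$$

At a feasible point some pair $(u_j,v_j)$ vanishes, so all the $\phi_j$ vanish. Thus $\bar x=0$ is the global minimizer. The inverse of the map that replaces each $u_j$ by $u_j+u_j^2$ is a chart, and it gives $H=\frac12I$.

For any multipliers, the coefficients of $\phi_1,\phi_2,\phi_3$ in $\mathcal L$ add up to $-3$, so one of them, say the $j$-th, is at most $-1$. The direction with $u_j=1$, $v_j=-1$ and all other entries zero belongs to $\mathcal C$ and satisfies $d^T\nabla^2\mathcal L(0)d\le-1$. □

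## 3 A finite order of differentiability that implies smooth linearization

Throughout this section,

$$k=\max\{1,\kappa(\bar x)-1\}.$$

We construct a chart degree by degree, and each degree requires the solution of a linear system. The first lemma is the core of the argument. It shows that, in high degree, this system is solvable as soon as its proper subsystems are. Its notation is independent of problem (1).

**Lemma 2.** *Let $\ell_i$, $i\in G$, be finitely many linear forms on a finite-dimensional real space $V$. Put $V_F=\bigcap_{i\in F}\ker\ell_i$ for $F\subset G$, and assume $V_G=\{0\}$. Let $\mathcal F$ be a family of sets with union $G$, and let $q_i$, $i\in G$, be homogeneous polynomials of degree $r\ge1$, where*

$$r\ge|G\setminus F|-\dim V_F\quad\text{for all }F\in\mathcal F. \tag{5}$$

*For $\mathcal F'\subset\mathcal F$, consider the system*

$$\ell_i(\theta(z))=q_i(z)\qquad(z\in V_F,\ i\in F,\ F\in\mathcal F'), \tag{6}$$

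*whose unknown is a homogeneous polynomial map $\theta:V\to V$ of degree $r$. If (6) is solvable for every proper subfamily $\mathcal F'$, then it is solvable for $\mathcal F$.*

*Proof.* If $|\mathcal F|\le1$, take $\theta=0$. Assume $|\mathcal F|\ge2$.

*Reformulation.* The map $\ell=(\ell_i):V\to\mathbb R^G$ is injective. Let $E=\ell(V)^\perp$, and let $b_i$ be the orthogonal projection of $e_i$ onto $E$. Then $\sum y_ib_i=0$ exactly when $y\in\ell(V)$. For $W\subset G$, put $\ell^W=\prod_{i\in W}\ell_i$ and $E_W=\operatorname{span}\{b_i\mid i\in W\}$. We have

$$\dim E_W=|W|-\dim V_{G\setminus W}. \tag{7}$$

Let $\mathcal N(\mathcal F')$ be the set of maps $\sum u_ib_i$, where each $u_i$ is a polynomial that vanishes on $V_F$ whenever $i\in F\in\mathcal F'$. This set is closed under sums and under multiplication by polynomials, and it contains $\mathcal N:=\mathcal N(\mathcal F)$.

System (6) is solvable if and only if

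$$\xi:=\sum q_ib_i\in\mathcal N(\mathcal F').$$

In one direction, take $u_i=q_i-\ell_i\circ\theta$. In the other, keep the parts of degree $r$ of the $u_i$ and take $\theta=\ell^{-1}(q-u)$. So we must prove that $\xi\in\mathcal N$.

*Reduction to products of the forms.* For $0\le a\le r$, let $\mathcal P_a$ be the space of sums $\sum_{|W|=a}\ell^Wv_W$, where the $v_W:V\to E$ are homogeneous polynomial maps of degree $r-a$. Let $\mathcal P_{r+1}=\{0\}$. A polynomial that vanishes on $V_{G\setminus W}$ lies in the ideal generated by the $\ell_i$, $i\notin W$. Hence, for $|W|=a$,

$$v_W=0\text{ on }V_{G\setminus W}\quad\Longrightarrow\quad\ell^Wv_W\in\mathcal P_{a+1}. \tag{8}$$

Suppose that $\xi\in\mathcal N+\mathcal P_a$, which is true for $a=0$. Choose a representation

$$\xi=\nu+\omega+\sum_{W\in\mathcal W}\ell^Wv_W,\qquad\nu\in\mathcal N,\quad\omega\in\mathcal P_{a+1}, \tag{9}$$

in which the family $\mathcal W$ of $a$-element sets is as small as possible. We claim that $V_{G\setminus W}=\{0\}$ for all $W\in\mathcal W$.

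Otherwise, let $Y\ne\{0\}$ have the largest dimension among these subspaces, and define

$$S=\{i\mid\ell_i\not\equiv0\text{ on }Y\},\qquad\mathcal W_0=\{W\in\mathcal W\mid W\supset S\},\qquad\mathcal F'=\{F\in\mathcal F\mid F\cap S=\emptyset\}.$$

The inclusion $W\supset S$ means $Y\subset V_{G\setminus W}$. By maximality, $\mathcal W_0$ consists of the $W\in\mathcal W$ with $V_{G\setminus W}=Y$, so it is nonempty. Since $V_G=\{0\}$, the set $S$ is nonempty, and $\mathcal F'$ is a proper subfamily. Therefore $\xi-\nu\in\mathcal N(\mathcal F')$.

Fix $y\in Y$, put $j=a-|S|$, and expand $(\xi-\nu)(y+\varepsilon z)$ in powers of $\varepsilon$. Every coefficient belongs to $\mathcal N(\mathcal F')$ as a function of $z$, because $Y\subset V_F$ for $F\in\mathcal F'$. The product $\ell^W(y+\varepsilon z)$ is divisible by $\varepsilon^{|W\setminus S|}$. Hence neither $\omega$ nor the sets in $\mathcal W\setminus\mathcal W_0$ contribute to the coefficient of $\varepsilon^j$. That coefficient equals $\ell^S(y)\varphi_y(z)$, where

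$$\varphi_y(z)=\sum_{W\in\mathcal W_0}\ell^{W\setminus S}(z)\,v_W(y).$$

Since $\ell^S\ne0$ on a dense subset of $Y$, every $\varphi_y$ lies in the finite-dimensional space of homogeneous elements of degree $j$ of $\mathcal N(\mathcal F')$. Its coordinates in a basis of that space are polynomials in $y$.

Let $\pi$ be a linear projection of $V$ onto $Y$. It follows that $z\mapsto\varphi_{\pi z}(z)$ belongs to $\mathcal N(\mathcal F')$. The product $\ell^S$ vanishes on $V_F$ for $F\in\mathcal F\setminus\mathcal F'$, so multiplying by it gives

$$\sum_{W\in\mathcal W_0}\ell^W\,(v_W\circ\pi)\in\mathcal N.$$

By (8), $\ell^W(v_W-v_W\circ\pi)\in\mathcal P_{a+1}$ for $W\in\mathcal W_0$. Thus $\mathcal W_0$ can be removed from (9). This contradicts minimality and proves the claim.

If $a<r$, each $v_W$ vanishes at the origin, so the claim and (8) give $\xi\in\mathcal N+\mathcal P_{a+1}$. We therefore reach $a=r$. There, the claim and (7) show that $\xi$ is congruent modulo $\mathcal N$ to

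$$\zeta=\sum_{W\in\mathcal W}\ell^Wv_W,\qquad v_W\in E\text{ constant},\quad\dim E_W=r.$$

*Conclusion.* Since $\ell^Wb_i\in\mathcal N$ for $i\in W$, we may assume $v_W\perp E_W$. Let $F\in\mathcal F$ and $z\in V_F$. Only sets $W\subset G\setminus F$ contribute to $\zeta(z)$. By (5) and (7), $\dim E_{G\setminus F}\le r$, so these sets satisfy $E_W=E_{G\setminus F}$. Hence $\zeta(z)\perp E_{G\setminus F}$.

On the other hand, $\{F\}$ is a proper subfamily. So $\zeta\in\mathcal N(\{F\})$, which gives $\zeta(z)\in E_{G\setminus F}$. Thus $\zeta$ vanishes on every $V_F$, $F\in\mathcal F$. Writing $\zeta_i$ for its coordinates in $\mathbb R^G$, we conclude that $\zeta=\sum\zeta_ib_i\in\mathcal N$. □

We return to problem (1). Given $\mathcal F\subset\mathcal A$, a *model of order $r$ for $\mathcal F$ at a point $a$* is a smooth map $P$ with $P(0)=a$ and $P'(0)$ nonsingular such that

$$c_i(P(z))=o(\|z\|^r)\qquad(z\in L_F,\ i\in F,\ F\in\mathcal F).$$

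The next lemma says that the choices made in low degrees do not affect solvability in the next degree.

**Lemma 3.** *Let $r\ge2$. Suppose that $\ker c_F'(a)=L_F$ for all $F\in\mathcal F$, and that $z\mapsto a+z$ is a model of order $r-1$ for $\mathcal F$. Let $q_i$ be the Taylor term of degree $r$ of $c_i$ at $a$. If $\mathcal F$ has a model of order $r$ at $a$, then there is a homogeneous polynomial map $\theta$ of degree $r$ with*

$$c_i'(a)\theta(z)=q_i(z)\qquad(z\in L_F,\ i\in F,\ F\in\mathcal F).$$

*Proof.* Let $P$ be a model of order $r$. The matrix $P'(0)$ maps each $L_F$ onto itself, so we may replace $P$ by $P\circ P'(0)^{-1}$. Suppose that $P(z)=a+z+P_j(z)+O(\|z\|^{j+1})$, with $P_j$ homogeneous of degree $j$ and $2\le j\le r$. Then

$$c_i(P(z))=c_i(a+z)+c_i'(a)P_j(z)+O(\|z\|^{j+1}).$$

If $j<r$, this shows that $P_j(L_F)\subset L_F$ for all $F\in\mathcal F$. Then $P\circ(\mathrm{id}-P_j)$ is again a model of order $r$, and it has no terms of degrees $2,\dots,j$. Repeating this, we reach $j=r$ and take $\theta=-P_r$. □

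We now pass from models at individual points to an exact map. No continuity of the models with respect to the point is required.

We use Borel's lemma in the following form. Let $u_j(t,z)$, $j\ge0$, be homogeneous polynomial maps of degree $j$ in $z$, with coefficients smooth in $t$ on a fixed ball. Let $\eta$ be a smooth cutoff function equal to $1$ near $0$. If $\varepsilon_j\downarrow0$ fast enough, then $\sum_j\eta(z/\varepsilon_j)u_j(t,z)$ is smooth near the origin, and its Taylor series in $z$ is $\sum_ju_j$.

**Lemma 4.** *Suppose that every nonempty $\mathcal F\subset\mathcal A$, with union $G$, satisfies the following conditions:*

- (H1) *near $\bar x$, the set $M_G$ is a smooth manifold with tangent space $L_G$ at $\bar x$;*
- (H2) *$\mathcal F$ has a model of order $k$ at every point of $M_G$ near $\bar x$.*

*Then there is a smooth $\Gamma$ with $\Gamma(0)=\bar x$, $\Gamma'(0)=I$ and $\Gamma(L_F)=M_F$ locally for all $F\in\mathcal A$.*

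*Proof.* Translate $\bar x$ to the origin. Call a smooth $\Gamma$ a *straightening* of $\mathcal F$ if it has the stated properties for all $F\in\mathcal F$. We show by induction on $|\mathcal F|$ that every $\mathcal F\subset\mathcal A$ has one. The identity straightens the empty family.

The hypotheses and the conclusion are unaffected if all the $c_i$ are composed with a smooth map that fixes $0$ and has Jacobian $I$ there. We make several such changes of variables. Note also that (H1) and the lower semicontinuity of the rank show that the tangent space to $M_G$ at a nearby point $a\in M_G$ is $\ker c_G'(a)$. The same holds for each $M_F$.

Let $\mathcal F\neq\emptyset$ have union $G$. Put $L=L_G$, $V=L^\perp$ and $V_F=L_F\cap V$, and write points as $(t,z)\in L\times V$. By (H1) we may assume $M_G=L$.

By induction, each proper subfamily has a straightening $\Lambda$. It therefore has a model of every order at each small $a\in L$, namely $w\mapsto\Lambda(\Lambda^{-1}(a)+w)$.

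*Step 1: the first order.* For $i\in G$, let $\ell_i^t$ be the derivative of $c_i(t,\cdot)$ at $z=0$. Put $V_F(t)=\bigcap_{i\in F}\ker\ell_i^t$, so that $\ker c_F'(t,0)=L\oplus V_F(t)$.

The Jacobian of a model for $\mathcal F$ at $(t,0)$ maps each $L_F$ onto $L\oplus V_F(t)$, and hence maps $L$ onto $L$. It induces an invertible map $Q_t$ of $V\cong\mathbb R^n/L$ with $Q_tV_F=V_F(t)$. Therefore the space

$$\mathcal Q(t)=\{Q:V\to V\text{ linear}\mid\ell_i^t\circ Q=0\text{ on }V_F\ \ (i\in F\in\mathcal F)\}$$

equals $Q_t\mathcal Q(0)$. It is thus the kernel of a smooth family of linear maps of constant rank. The orthogonal projection $Q(t)$ of the identity onto $\mathcal Q(t)$ is then smooth in $t$, and $Q(0)=I$.

After the change of variables $(t,z)\mapsto(t,Q(t)z)$, we have $V_F(t)=V_F$. Fix a ball $D\subset L$ around $0$ on which this holds and on which all the models above exist.

*Step 2: the higher orders.* Suppose that, for some $r\ge2$,

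$$c_i(t,z)=O(\|z\|^r)\qquad(t\in D,\ z\in V_F,\ i\in F\in\mathcal F). \tag{10}$$

Step 1 gives this for $r=2$. Let $q_i^t$ be the Taylor term of degree $r$ of $c_i(t,\cdot)$, and consider the system

$$\ell_i^t(\theta(z))=q_i^t(z)\qquad(z\in V_F,\ i\in F\in\mathcal F). \tag{11}$$

If a subfamily has a model of order $r$ at $(t,0)$, then the corresponding subsystem of (11) is solvable. To see this, apply Lemma 3, restrict its solution to $V$ and discard the $L$-component.

For $r\le k$, condition (H2) therefore shows that (11) is solvable. For $r>k$, the subsystems of all proper subfamilies are solvable, and

$$r\ge\kappa(\bar x)\ge\delta(G)-\delta(F)=|G\setminus F|-\dim V_F\qquad(F\in\mathcal F).$$

So (11) is solvable by Lemma 2, applied to the forms $\ell_i^t$.

The solutions of the homogeneous version of (11) are the maps with $\theta(V_F)\subset V_F$ for all $F\in\mathcal F$. This space does not depend on $t$. Hence the system has constant rank, and its least-norm solution $\theta^t$ is smooth on $D$.

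The substitution $(t,z)\mapsto(t,z-\theta^t(z))$ yields (10) with $r+1$ in place of $r$. It is a local diffeomorphism that fixes each point of $D\times\{0\}$, so models at these points continue to exist. The compositions of these substitutions converge as formal series in $z$, with coefficients smooth on $D$. By Borel's lemma, one smooth change of variables achieves (10) for all $r$, near the origin.

*Step 3: the flat remainder.* Let $x=(t,z)\in M_F$ be small, and let $x'$ be its orthogonal projection onto $L_F$. Since $c_F'(0)$ is injective on $L_F^\perp$, we have $\|x-x'\|\le C\|c_F(x')\|$. Thus

$$\operatorname{dist}(x,L_F)=\operatorname{dist}(z,V_F)=O(\|z\|^r)\quad\text{for all }r\qquad(x\in M_F,\ F\in\mathcal F). \tag{12}$$

Fix $F_0\in\mathcal F$. Let $\Lambda$ straighten $\mathcal F'=\mathcal F\setminus\{F_0\}$ in the current variables, and let $L'=\bigcap_{F\in\mathcal F'}L_F$. The manifold $\Lambda^{-1}(L)$ lies in $L'$ and is tangent to $L$ at $0$. A diffeomorphism of $L'$, extended by the identity on $(L')^\perp$, preserves every $L_F$ with $F\in\mathcal F'$. Composing $\Lambda$ with such a map, we may assume $\Lambda(L)=L$.

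By (12), each Taylor term of $\Lambda$ with respect to $z$ maps $L_F$ into $L_F$ for $F\in\mathcal F'$. So does the sum $\widetilde\Lambda$ of these terms given by Borel's lemma, and $\widetilde\Lambda-\Lambda$ is flat along $L$. Hence $\Psi_{F_0}=\widetilde\Lambda\circ\Lambda^{-1}$ maps $M_F$ into $L_F$ for all $F\in\mathcal F'$, and $\Psi_{F_0}-\mathrm{id}$ is flat along $L$.

Since $\bigcap_{F\in\mathcal F}V_F=\{0\}$, the unit sphere of $V$ has a smooth partition of unity $\{\chi_F\}_{F\in\mathcal F}$ such that the support of $\chi_F$ misses $V_F$. Define

$$\Psi(t,z)=\sum_{F\in\mathcal F}\chi_F(z/\|z\|)\,\Psi_F(t,z)\quad(z\ne0),\qquad\Psi(t,0)=(t,0).$$

The derivatives of order $j$ of the weights are $O(\|z\|^{-j})$, and every $\Psi_F-\mathrm{id}$ is flat along $L$. So $\Psi$ is smooth and $\Psi'(0)=I$.

If $(t,z)\in M_F$ is small and $z\ne0$, then (12) gives $\chi_F(z/\|z\|)=0$, and all the other terms lie in $L_F$. Points with $z=0$ are mapped into $L\subset L_F$. Thus $\Psi(M_F)\subset L_F$, with local equality because the dimensions agree. The inverse of $\Psi$ straightens $\mathcal F$. □

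We can now state the main result.

**Theorem 2.** *Let $g$ and $h$ be smooth, let $\bar x\in\Omega$, and let $k=\max\{1,\kappa(\bar x)-1\}$. Assume one of the following conditions:*

- (a) *$I_g(\bar x)=\emptyset$ and there is a linearizing chart of class $C^k$ at $\bar x$;*
- (b) *MPCaC-HRCRCQ holds at $\bar x$ and there is a polynomial map $P(d)=\bar x+d+O(\|d\|^2)$ such that*

$$c_i(P(d))=o(\|d\|^k)\quad\text{on }T\cap\ker\ell_i,\qquad i=1,\dots,N. \tag{13}$$

*Then there is a smooth linearizing chart at $\bar x$. If $g$ and $h$ are analytic, there is an analytic one. A map $P$ satisfying (13) exists whenever there is a chart of class $C^k$.*

*Proof.* For the last assertion, take the Taylor polynomial of degree $k$ of the chart.

We verify (H1) and (H2). Let $G$ be the union of a nonempty $\mathcal F\subset\mathcal A$. It contains the indices of all the equations and of at least $n-\alpha$ coordinates.

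In case (a), this gives $L_G\subset T$ and, locally, $M_G\subset\Omega$. So the given chart $\Gamma_0$ maps $L_G$ onto $M_G$. Choose $B\subset G$ such that the $\ell_i$, $i\in B$, form a basis of the span of the $\ell_i$, $i\in G$. The $C^1$ manifold $M_G$ is contained in the smooth manifold $M_B$, which has the same dimension. They therefore coincide near $\bar x$, and (H1) holds. For small $b\in L_G$, the Taylor polynomial of degree $k$ of $z\mapsto\Gamma_0(b+z)$ is a model of order $k$ at $\Gamma_0(b)$. This is (H2).

In case (b), $c_G$ has constant rank. The rank theorem gives (H1). It also gives a smooth local diffeomorphism $\Theta$ with $\Theta(0)=\bar x$ and $\Theta(L_G)=M_G$ such that $c_G\circ\Theta$ is invariant under small translations in $L_G$. By Remark 1, $P$ is a model of order $k$ at $\bar x$. For small $b\in L_G$, the map $z\mapsto\Theta(b+\Theta^{-1}(P(z)))$ is then a model of order $k$ at $\Theta(b)$. This is (H2).

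In both cases, Lemma 4 provides a smooth $\Gamma$ that satisfies (3). It is a chart by Lemma 1.

Now let the constraints be analytic, and put $\Psi=\Gamma^{-1}$. For each $F\in\mathcal A$, choose a basis $B(F)\subset F$ as above. By (H1), $M_F=M_{B(F)}$ locally. Hadamard's lemma gives smooth functions $u_{Fij}$ with

$$\ell_i(\Psi(x))=\sum_{j\in B(F)}u_{Fij}(x)\,c_j(x)\qquad(i\in F\in\mathcal A). \tag{14}$$

This is a system of analytic equations in the unknowns $(\Psi,u)$, and their Taylor series at $\bar x$ solve it formally. Artin's theorem [4, Theorem 1.2] states that a formal solution of a system of analytic equations agrees, up to any prescribed order, with a convergent solution. So (14) has an analytic solution with $\Psi(\bar x)=0$ and $\Psi'(\bar x)=I$. This $\Psi$ maps each $M_F$ locally onto $L_F$, and its inverse is a chart by Lemma 1. □

Case (a) involves no rank assumption. In case (b), the map $P(d)=\bar x+d$ always satisfies (13) when $k=1$. Together with (4), this gives an existence result.

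**Corollary 1.** *Let $g$ and $h$ be smooth (analytic), and let MPCaC-HRCRCQ hold at $\bar x$. If $\kappa(\bar x)\le2$, then there is a smooth (analytic) linearizing chart at $\bar x$, and Theorem 1 applies. The inequality $\kappa(\bar x)\le2$ holds in particular if no inequality is active and either $p\le2$ or $\|\bar x\|_0\ge\alpha-3$.*

**Remark 2.** Condition (13) involves only the derivatives of order at most $k$ at $\bar x$, and it can be decided by solving $k-1$ linear systems in succession. Indeed, suppose that $P$ works to order $r-1$, and apply Lemma 3 to the functions $c_i\circ P$. If its system has no solution, then no polynomial works to order $r$. If it has a solution $\theta$, then $P\circ(\mathrm{id}-\theta)$ works. These systems may be very large, and we make no claim of efficiency.

## 4 Sharpness of the threshold

We first show that the order $\kappa-1$ cannot be lowered, even for polynomial equations that satisfy MPCaC-CRCQ. The construction rests on the classical fact that five or more smooth plane curves through a point need not be smoothly equivalent to their tangent lines; see [3].

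**Theorem 3.** *For every integer $\kappa\ge3$, there is a problem (1) with polynomial equations, no inequalities, $p=\kappa$ and $\alpha=\kappa+1$, such that at $\bar x=0$:*

1. *MPCaC-CRCQ holds and $\kappa(\bar x)=\kappa$;*
2. *there is a linearizing chart of class $C^{\kappa-2}$;*
3. *there is no linearizing chart of class $C^{\kappa-1}$.*

*Proof.* Take $n=\kappa+2$ and

$$h_j(x)=x_{j+2}-x_1+jx_2\quad(1\le j<\kappa),\qquad h_\kappa(x)=x_n-x_1+\kappa x_2+x_2^{\kappa-1}.$$

Both $\{h=0\}$ and $\ker h'(0)$ are graphs over the $(x_1,x_2)$-plane. In that plane, $\Omega$ consists of the $\kappa+1$ lines

$$x_2=0,\qquad x_1=jx_2\quad(0\le j<\kappa), \tag{15}$$

and the curve $x_1=\kappa x_2+x_2^{\kappa-1}$. The cone $T$ consists of the lines (15) and the line $x_1=\kappa x_2$.

MPCaC-CRCQ at the origin means that every submatrix of $h'(x)$ has locally constant rank. The last $\kappa$ columns of $h'(x)$ form the identity. Eliminating those that occur in a submatrix, together with their pivot rows, leaves a submatrix of the first two columns. All minors of these two columns are nonzero near $0$, so MPCaC-CRCQ holds. Also, $\delta(A(0))=\kappa$ and $\delta(A(d))=0$ for $d\in T\setminus\{0\}$. This proves item 1.

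Let $\chi$ be smooth on $\mathbb R^2\setminus\{0\}$ and homogeneous of degree zero, with $\chi=0$ on the lines (15) and $\chi=1$ on $u_1=\kappa u_2$. The map

$$\sigma(u)=\big(u_1+\chi(u)u_2^{\kappa-1},\,u_2\big),\qquad\sigma(0)=0,$$

is of class $C^{\kappa-2}$, and $\sigma'(0)=I$. Let $\Gamma(d)$ be the point whose first two coordinates are $\sigma(d_1,d_2)$ and which satisfies $h(\Gamma(d))=h'(0)d$. Then (3) holds, and Lemma 1 gives item 2.

Suppose that there is a chart of class $C^{\kappa-1}$. Restrict it to $\ker h'(0)$ and keep its first two coordinates. This gives a $C^{\kappa-1}$ map $\tau=(\tau_1,\tau_2)$ of the plane with $\tau'(0)=I$. It sends each line in (15) into itself, and the line $u_1=\kappa u_2$ into the curve.

Let $R_j$ be the Taylor term of degree $j\le\kappa-1$ of $\tau$. The form $\det(u,R_j(u))$ has degree at most $\kappa$ and vanishes on $\kappa+1$ lines, so it is identically zero. Hence $R_j$ preserves every line through the origin. On the line $u_1=\kappa u_2$, we obtain

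$$o(\|u\|^{\kappa-1})=\tau_1(u)-\kappa\tau_2(u)=\tau_2(u)^{\kappa-1}=u_2^{\kappa-1}(1+o(1)),$$

a contradiction. □

These problems attain equality in (4). For $\kappa=3$, there are three equations, the unused cardinality is four, and no $C^2$ chart exists. So none of the three numerical bounds in Corollary 1 can be relaxed.

Finally, case (a) of Theorem 2 does not extend to active inequalities, even if MPCaC-RCRCQ is assumed. The reason is that a Taylor polynomial also detects intersections of constraint surfaces that lie outside $\Omega$.

**Example 2.** Let $n=5$, $\alpha=4$, $\bar x=0$ and $h(x)=x_5$. Use the linear coordinates $y_i=x_i-2x_4$ for $i=1,2,3$, and $y_4=x_4$. For an integer $r\ge1$, take

$$\begin{aligned}
g_1&=y_1-y_4+y_3^{r+1}, & g_3&=y_2-y_4, & g_5&=y_3-y_4,\\
g_2&=-y_1-y_4, & g_4&=-y_2-y_4, & g_6&=-y_3-y_4.
\end{aligned}$$

MPCaC-RCRCQ holds, as it does at any feasible origin [14, Example 2]. The cone $T$ is the cone over a cube, given by $x_5=0$ and $|y_i|\le y_4$ for $i=1,2,3$. The coordinates $x_1,\dots,x_4$ are positive on $T\setminus\{0\}$, and $\kappa(\bar x)=6$ for every $r$.

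The facets $y_1=y_4$ and $y_1=-y_4$ meet only at the origin. Let $\chi(y)$ be smooth for $y\neq0$ and positively homogeneous of degree zero, equal to $1$ on the first facet and to $0$ on the second. The map that replaces $y_1$ by $y_1-\chi(y)y_3^{r+1}$ satisfies (3), so it is a chart of class $C^r$.

Suppose that $\Gamma$ is a chart of class $C^{r+1}$. By Remark 1, $g_j(\Gamma(d))=o(\|d\|^{r+1})$ on the linear span of the $j$-th facet. For $j=1,\dots,4$, these spans all contain the $y_3$-axis. However,

$$g_1+g_2-g_3-g_4=y_3^{r+1},$$

and the composition of this function with $\Gamma$ is not $o(\|d\|^{r+1})$ on that axis. Hence there is no chart of class $C^{r+1}$, although $\kappa(\bar x)$ does not depend on $r$. □

## 5 Conclusions

We have determined how many derivatives a linearizing chart of an MPCaC must have in order to guarantee a smooth one. For smooth constraints, the answer is $\max\{1,\kappa(\bar x)-1\}$, provided that no inequality is active or that MPCaC-HRCRCQ holds. Analytic constraints then admit an analytic chart. The order is optimal for each $\kappa\ge3$. Under MPCaC-HRCRCQ, the question is settled by finitely many derivatives at the point, and a smooth chart always exists when $\kappa(\bar x)\le2$. In that case one matrix gives no-gap second-order conditions along all critical tangent directions.

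Two questions remain open. First, our construction loses derivatives along the manifolds $M_G$, so it does not give the best smoothness of a chart when the constraints are only finitely differentiable. Second, we do not know whether the matrix $H$ of Theorem 1 can be approximated from the iterates of a second-order method such as the one analyzed in [14]. This would allow such a method to test curvature along directions that enlarge the support.
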